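# Safe and effective pooling of Monte Carlo methods by conditional runs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Owen and Zhou showed how to pool importance samplers so that one good sampler protects against any number of bad ones. Their result is asymptotic, and it needs independent points with known densities. We remove both restrictions. We treat any methods that produce unbiased weighted samples of finite expected absolute mass, and that can be run conditionally on containing a given point. Antithetic sampling, randomized quasi-Monte Carlo, annealed importance sampling and sequential Monte Carlo all qualify. Weights and integrands may take both signs.

First we show that any $m$ such methods can be turned into $m$ importance samplers for one integrand, with known density ratios and no increase in variance, at the price of some conditional runs. Second we give an estimate, in general biased, that uses $O(mn)$ runs on average. For every $n$, its root mean squared error is at most an absolute constant times $\min_j\{e_j(n)+A_j/n\}$. Here $e_j(n)$ is the mean absolute error of the average of $n$ runs of method $j$, and $A_j$ is the expected absolute mass of one run. No variance is assumed finite. For procedures that see only runs, we prove that the resulting rate is minimax, and that long chains of conditional runs cannot be avoided.

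KEY WORDS: antithetic sampling, involution principle, multiple importance sampling, oracle inequality, Palm distribution, sequential Monte Carlo

## 1 Introduction

Suppose that we have $m$ unbiased Monte Carlo methods for
$$I=\int_{\mathcal D} f(x)q(x)\,dx, \tag{1}$$
and do not know which to trust. One may be excellent. Another may have infinite variance, while looking perfectly stable in every simulation that we can afford. We want one estimate that is nearly as good as the best method, whatever the others do.

Owen & Zhou (2000) solved this problem asymptotically for importance samplers with known densities. They sample from the mixture and use the component densities as control variates. The asymptotic variance is then no larger than the best sampler would have had with its share of the points.

Many good methods are not of this form. Some have no tractable density. Others owe their accuracy to cancellation among dependent points, and reweighting the points destroys that cancellation. This paper shows that such methods can still be pooled safely. In place of a density we need a *conditional run*: a run of the method that is forced to contain a given point.

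The tool is a random walk through conditional runs, which matches positive contributions against negative ones. It has two consequences. The first is that any $m$ methods become $m$ importance samplers on a common space. The variance bound of Owen and Zhou then holds for all of them, with the same constant and with an unbiased estimate.

The second is a guarantee at every sample size. When two methods disagree, the walk can search for a rare run that shows which one is wrong. A sequence of such searches uses at most $132mn$ runs on average and gives
$$\{E(\hat I-I)^2\}^{1/2}\le 624\min_{1\le j\le m}\Big(e_j(n)+\frac{A_j}{n}\Big). \tag{2}$$
If one run of method $j$ has variance $\sigma_j^2$, then $e_j(n)\le\sigma_j/\sqrt n$. If its weights are nonnegative, then $A_j=\int|f|q$. None of these quantities has to be known. The constants in (2) are large, and we offer it as a theoretical guarantee, without a numerical study.

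### 1.1 Outline

Section 2 defines direct and conditional runs, and shows why density weights and positivisation are not enough. Section 3 constructs the walk.

Section 4 gives the reduction to importance sampling, in Theorem 1. Section 5 proves Theorem 2, which contains (2) and a matching statement at high confidence.

Section 6 gives lower bounds for procedures that see only runs. Theorem 3 shows that the rate $\sigma/\sqrt n+A/n$ from $mn$ runs cannot be improved. Theorem 4 shows that walks of bounded length do not suffice.

Section 7 extends Theorems 1 and 2 to arbitrary unbiased adaptive algorithms on a countable domain. There we count only evaluations of $f$, and our bound for $A_j$ is exponential in the number of evaluations per run.

### 1.2 Background

Variance bounds for pooled importance samplers are due to Hesterberg (1995), Veach & Guibas (1995) and Owen & Zhou (2000). Refinements include Tan (2004), He & Owen (2014), Elvira et al. (2019) and Kondapaneni et al. (2019). These results compare samplers through their densities. Grittmann et al. (2019) adjust the weights by estimated variances, in order to account for stratification and correlation.

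Neufeld et al. (2014) allocate effort among black box unbiased estimators. They compete with the best estimator given the whole budget, which is a stronger benchmark than ours. But they need bounds or moment conditions on every estimator. Rare runs defeat black box procedures without such conditions, in the manner of Bahadur & Savage (1956).

Many algorithms are known to be importance samplers on an extended space; see Neal (2001), Andrieu, Doucet & Holenstein (2010) and Finke (2015). Cusumano-Towner & Mansinghka (2017) use conditional runs to compare two algorithms, and Lew et al. (2022) develop this into a general framework. For nonnegative contributions, our Theorem 1 is a variant of their construction. What is new in it is the signed case, where each method's cancellation has to be preserved.

Our walk is a version for measures of the involution principle of Garsia & Milne (1981). The links of Section 3 are randomized forms of the "sijections" of Fischer & Konvalinka (2019). Section 5 borrows three standard ideas: medians of means (Nemirovsky & Yudin 1983), estimation by pairwise tests (Birgé 2006), and a drifting score that absorbs faulty comparisons (Feige et al. 1994). We know of no earlier bound like (2) for signed estimates in which the competing methods need only first moments.

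## 2 Monte Carlo methods

Write $\gamma(dx)=f(x)q(x)\,dx$. We use only that $\gamma$ is a finite signed measure with total mass $I$. Thus $q$ may be unnormalized, and $\mathcal D$ may be discrete. All spaces are standard Borel. Subscripts $\pm$ on a number or a measure denote its positive and negative parts.

### 2.1 Direct runs

A *run* $\omega$ lists finitely many points $x_i\in\mathcal D$ and real contributions $z_i$. Its estimate is $Y(\omega)=\sum_i z_i$. A *method* is a distribution $P$ of runs such that
$$A=E\sum_i|z_i|<\infty,\qquad E\sum_i z_i1_{x_i\in B}=\gamma(B)\quad\text{for all measurable }B. \tag{3}$$
A *direct run* is a draw from $P$. Clearly $EY=I$ and $|I|\le A$.

Typically $z_i=w_if(x_i)$. If the weights $w_i$ are nonnegative, then $A=\int|f|q$. The points and weights may be dependent, and they may adapt to $f$.

We have $m$ methods, indexed by $j$, with disjoint run spaces $\Omega_j$. Put $\sigma_j^2=\operatorname{Var}(Y_j)\le\infty$. For independent direct runs, put
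$$e_j(n)=E\Big|\frac1n\sum_{t=1}^nY_{jt}-I\Big|.$$

### 2.2 Conditional runs

Let $M$ be a finite signed measure on $\mathcal S$, and let $\pi:\mathcal S\to\mathcal T$ be measurable. By disintegration,
$$M_\pm(ds)=\int\lambda(dt)\,a_\pm(t)\,K_\pm(t,ds), \tag{4}$$
where $a_\pm\ge0$ and $K_\pm(t,\cdot)$ are distributions on $\{\pi=t\}$. The image of $M$ under $\pi$ is $(a_+-a_-)\lambda$.

For a method, define a measure on runs with one marked point by
$$M(d\omega,\{i\})=z_i(\omega)P(d\omega),$$
and take $\pi(\omega,i)=x_i$. By (3), the image is $\gamma$. A *conditional run at $x$* is a draw from $K_+(x,\cdot)$ or $K_-(x,\cdot)$. These are Palm distributions.

**We assume that for each method we can make conditional runs and compute the ratio $a_+(x):a_-(x)$.** For nonnegative weights there is no ratio to compute, because $a_\pm$ is proportional to $f_\pm$.

In the following cases a conditional run is of the same size as a direct one.

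- For importance sampling, evaluate the weight at $x$.
- For antithetic sampling, stratified sampling and randomized quasi-Monte Carlo, draw the point set given that it contains $x$. For a shifted lattice, move a random lattice point to $x$.
- For annealed importance sampling, run the reverse chain from $x$ (Neal 2001).
- For sequential Monte Carlo, use conditional sequential Monte Carlo (Andrieu et al. 2010).
- For adaptive importance sampling with equally weighted steps and everywhere positive proposals, put $x$ in place of the draw at a random step, and continue as usual.

We count runs of either kind as one unit. To balance unequal costs, replace a cheap method by the average of several of its runs. This does not change $A$.

### 2.3 Failure of density weights and of positivisation

**Example 1** Let $q=U(0,1)$ and let $X$ be uniform. Method 1 averages $f$ over $\{X,1-X\}$. Method 2 averages it over $\{X,X+1/2\bmod 1\}$. With $s(x)=x^{-2/3}$, put
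$$f_1(x)=1+s(x)-s(1-x),\qquad f_2(x)=1+s(x)1_{x<1/2}-s(x-\tfrac12)1_{x>1/2}.$$

On $f_j$, method $j$ is exact and the other method has infinite variance. Every sampled point is uniform, so mixture weights and density control variates reduce to a plain average. That average has infinite variance on both integrands. Positivisation does not help either, since both methods have infinite variance on $(f_1)_\pm$ and on $(f_2)_\pm$.

Here one could pick the method with the smaller sample variance. Theorem 4 shows that no rule based on direct runs works in general.

## 3 Links

Let $\mu$ and $\nu$ be finite signed measures on disjoint spaces $\mathcal S$ and $\mathcal T$. Define the *charge* $\chi=\pm1$ to be the sign of $\mu$ on $\mathcal S$, and minus the sign of $\nu$ on $\mathcal T$.

A *link* from $\mu$ to $\nu$ is a randomized procedure that takes a point of $\mathcal S\cup\mathcal T$ and returns a *partner* in $\mathcal S\cup\mathcal T$. Its Markov kernel $L$ must be such that
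$$F(ds,dt)=(|\mu|+|\nu|)(ds)\,L(s,dt) \tag{5}$$
is symmetric in $(s,t)$ and is concentrated on $\chi(t)=-\chi(s)$.

A partner therefore lies either on the other side with the same sign, or on the same side with the opposite sign. Integrating $\chi(s)$ against $F$ shows that $\mu(\mathcal S)=\nu(\mathcal T)$. A link from $\mu$ to $\nu$ is also a link from $\nu$ to $\mu$.

The *cost* of a link is $\int c\,d(|\mu|+|\nu|)$, where $c(s)$ is the expected number of conditional runs in a call at $s$. Costs may be counted separately for each method. Every call uses fresh randomness.

### 3.1 Images

**Lemma 1** *In the setting of (4), there is a link from $M$ to its image that uses only the ratio $a_+:a_-$ and draws from $K_\pm$. If each such draw counts as a conditional run, its cost is $|M|(\mathcal S)$.*

**Proof:** From a point $s$ where $M$ has sign $\pm$, put $t=\pi(s)$. With probability $\min(a_+,a_-)/a_\pm$, return a draw from $K_\mp(t,\cdot)$. Otherwise return $t$. From $t$, return a draw from $K_*(t,\cdot)$, where $*$ is the sign of $a_+(t)-a_-(t)$.

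The measure (5) is then
$$\int\lambda(dt)\Big\{\min(a_+,a_-)\,(K_+\otimes K_-+K_-\otimes K_+)+|a_+-a_-|\,(K_*\otimes\delta_t+\delta_t\otimes K_*)\Big\}.$$
It is symmetric, and each term joins opposite charges. One draw is made exactly when the partner lies in $\mathcal S$. By symmetry, that event has measure $|M|(\mathcal S)$. $\square$

### 3.2 Composition

Suppose that $L$ links $\mu$ to a signed measure $\xi$ on $\mathcal X$, and that $L'$ links $\xi$ to $\nu$. From a point of $\mathcal S$, call $L,L',L,\dots$ in turn, each at the previous result, until a result lies outside $\mathcal X$. From a point of $\mathcal T$, do the same beginning with $L'$.

This walk can be long. The next lemma shows that on average it uses each piece of mass at most once.

**Lemma 2** *The walk stops with probability one from almost every starting point, and it is a link from $\mu$ to $\nu$. For each method, its cost is at most the sum of the costs of $L$ and $L'$.*

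**Proof:** Take two copies of $\mathcal X$. On $(\mathcal S\cup\mathcal X_1)\cup(\mathcal X_2\cup\mathcal T)$, put $\rho=|\mu|+|\xi|+|\xi|+|\nu|$. Let $U$ act as $L$ on the first part and as $L'$ on the second. Let $J$ be the kernel that exchanges $\mathcal X_1$ with $\mathcal X_2$ and is zero on $\mathcal S\cup\mathcal T$. Both $U$ and $J$ are self-adjoint with respect to $\rho$, and $U1=1$.

The indicator of $\mathcal S\cup\mathcal T$ is $g=1-J1=1-JU1$. Start the walk from the measure $g\rho$. By self-adjointness, the input to call number $\ell+1$ has density $(JU)^\ell g$ with respect to $\rho$. These densities telescope:
$$\sum_{\ell=0}^{N-1}(JU)^\ell g=1-(JU)^N1\le1. \tag{6}$$
The inputs to all the calls together thus have intensity at most $\rho$. This gives the cost bound. Because $\rho$ is finite, it also shows that the walk stops.

For bounded functions $\phi$ of the start and $\psi$ of the end, the integral of $\phi\psi$ is
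$$\sum_{\ell\ge0}\big\langle g\phi,\,(UJ)^\ell U\,g\psi\big\rangle_\rho .$$
Each operator $(UJ)^\ell U$ is self-adjoint, so the joint measure of the two ends is symmetric.

Finally, give each state the charge that it has in its own link. A step of $U$ reverses the charge. So does a step of $J$, because $\xi$ comes second in one link and first in the other. A completed walk has $2\ell+1$ steps, so its ends have opposite charges. $\square$

### 3.3 The link of a method

Put $\mu_j=Y_jP_j$, a signed measure on $\Omega_j$. The marked measure $M_j$ has image $\mu_j$ under $(\omega,i)\mapsto\omega$. Lemma 1 links these two without any conditional runs, since a draw only selects a mark with probability proportional to $(z_i)_\pm$. Lemma 1 also links $M_j$ to $\gamma$, at cost $A_j$. By Lemma 2 we have the following property.

> **(L)** There is a link from $\mu_j$ to $\gamma$ that uses conditional runs of method $j$ only, with cost at most $A_j$. Also $|I|\le A_j<\infty$.

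Sections 4 and 5 use nothing else about the methods, except in the statement about nonnegative contributions.

## 4 Reduction to importance sampling

Let $\Omega^*$ consist of the tuples $(\omega_1,\dots,\omega_m)$ of one run from each method, together with $m$ extra points $\varnothing_1,\dots,\varnothing_m$. Define $\tilde Y_j=Y_j(\omega_j)$ at a tuple, and $\tilde Y_j=0$ at the extra points.

**Theorem 1** *Let $m$ methods satisfy (3) and admit conditional runs. There is a signed measure $\mu^*$ on the tuples, of total mass $I$, with the following property. For each $j$, a direct run $\omega_j$ can be either extended to a tuple or replaced by $\varnothing_j$, using a random number $N_j$ of conditional runs, so that the law $Q_j$ of the result satisfies*
$$\mu^*=\tilde Y_j\,Q_j,\qquad \operatorname{Var}_{Q_j}(\tilde Y_j)\le\sigma_j^2. \tag{7}$$
*Moreover $N_j$ is finite with probability one, and*
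$$E(|Y_j|N_j)\le m(m-1)\max_kA_k. \tag{8}$$
*If all contributions are nonnegative, then $N_j\le m-1$.*

**Proof:** We construct measures $\mu^{(k)}$ on $\Omega^{(k)}=\Omega_1\times\dots\times\Omega_k$. Each will have a link to $\gamma$ of cost at most $c_k=A_1+2(A_2+\dots+A_k)$. Begin with $\mu^{(1)}=\mu_1$.

For $k\ge2$, compose through $\gamma$ to get a link $L_k$ from $\mu^{(k-1)}$ to $\mu_k$, of cost at most $c_{k-1}+A_k$. Let $F_k$ be its measure (5). Define $\mu^{(k)}$ to be $\chi(s)F_k(ds,dt)$ restricted to $\Omega^{(k-1)}\times\Omega_k$. On that set $\chi(s)$ equals the sign of $Y_k(t)$. By induction, at $|\mu^{(k)}|$-almost every tuple the values $Y_1,\dots,Y_k$ are nonzero and have the sign of $\mu^{(k)}$.

Next we link $\mu_k$ to $\mu^{(k)}$. From $t\in\Omega_k$, call $L_k$. If the partner $s$ lies in $\Omega^{(k-1)}$, return $(s,t)$. Otherwise return the partner itself. From $(s,t)$, return $t$. This procedure inherits symmetry and reversal of charge from $F_k$, and it costs no more than $L_k$. Composing it with the link from $\gamma$ to $\mu_k$ gives cost at most $c_{k-1}+2A_k=c_k$.

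Put $\mu^*=\mu^{(m)}$. It is linked to $\gamma$, so its mass is $I$.

To sample $Q_j$, draw $\omega_j$, and return $\varnothing_j$ if $Y_j=0$. If $j>1$, call $L_j$ at $\omega_j$ to obtain the first $j-1$ coordinates. Then, for $k=j+1,\dots,m$, call $L_k$ at the current tuple to obtain coordinate $k$. Return $\varnothing_j$ as soon as a call returns a partner on the side where it started.

Weight this experiment by $|Y_j|$. It starts from $|\mu_j|$. By construction, the surviving tuples after each stage $k\ge j$ have measure $|\mu^{(k)}|$. Hence $|\tilde Y_j|Q_j=|\mu^*|$. The signs agree, so $\tilde Y_jQ_j=\mu^*$. Now $\tilde Y_j$ has mean $I$ and $|\tilde Y_j|\le|Y_j|$, which gives the variance bound.

The weighted cost of the call to $L_k$ is at most $c_{k-1}+A_k\le(2k-2)\max_lA_l$. Summing over $k$ gives (8).

If all contributions are nonnegative, then every link crosses to the other side at once. Passing from a run or a tuple to a point of $\mathcal D$ is free. Passing from a point to $\Omega^{(k)}$ takes $k$ conditional runs, by induction. So $N_j\le(j-1)+(m-j)$. $\square$

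### 4.1 The mixture estimate

By (7), $Q_1,\dots,Q_m$ are importance samplers for the same measure $\mu^*$. Their density ratios at a tuple are known: $dQ_j/dQ_k=Y_k/Y_j$.

Take $n_j\ge1$ independent draws from each $Q_j$. At a tuple, put
$$H=\Big(\sum_l\frac{n_l}{Y_l}\Big)^{-1},\qquad W_k=\frac H{Y_k}.$$
At $\varnothing_j$, put $H=0$ and $W_k=1_{k=j}/n_j$. For a fixed vector $\beta$, the deterministic mixture estimate of Owen and Zhou becomes
$$\hat I_\beta=\sum_{\text{draws}}\Big(H-\sum_k\beta_kW_k\Big)+\sum_k\beta_k. \tag{9}$$

**Corollary 1** *For every $\beta$, the estimate (9) is unbiased. For every $j$,*
$$\operatorname{Var}(\hat I_\beta)^{1/2}\le\frac{\sigma_j}{\sqrt{n_j}}+\Big(\sum_k\frac{(\beta_k-I1_{k=j})^2}{n_k}\Big)^{1/2}. \tag{10}$$

**Proof:** Let $\Lambda=\sum_kn_kQ_k$. Then $H=d\mu^*/d\Lambda$ and $W_k=dQ_k/d\Lambda$, which gives unbiasedness. By independence, the variance is at most $\int(H-\sum_k\beta_kW_k)^2d\Lambda$.

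With $b_k=\beta_k-I1_{k=j}$, write
$$H-\sum_k\beta_kW_k=(\tilde Y_j-I)W_j-\sum_kb_kW_k.$$
Because $W_j\le1/n_j$, the first term has squared norm at most $\sigma_j^2/n_j$ in $L^2(\Lambda)$. Because $\sum_kn_kW_k=1$, the Cauchy–Schwarz inequality gives $(\sum_kb_kW_k)^2\le\sum_kb_k^2W_k/n_k$. This integrates to $\sum_kb_k^2/n_k$. The triangle inequality gives (10). $\square$

The best $\beta$ thus gives variance at most $\min_j\sigma_j^2/n_j$, which is the bound of Owen and Zhou. Moreover, *every* $\beta$ gives finite variance as soon as one method has finite variance. A weighted average of the original estimates has no such protection.

### 4.2 The number of conditional runs

The bound (8) allows long walks from runs with $Y_j$ near zero. Russian roulette controls them. Fix $\tau>0$. When $|Y_j|<\tau$, replace $Y_j$ by $\tau\operatorname{sign}(Y_j)$ with probability $|Y_j|/\tau$, and by zero otherwise.

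Forgetting the coin maps the new measure to $\mu_j$, so (L) still holds by Lemmas 1 and 2. Now $EN_j\le m(m-1)\max_kA_k/\tau$. The variance grows by at most $\tau^2\Pr(|Y_j|<\tau)/4$. If $\tau\le|I|/2$, Chebyshev's inequality bounds this increase by $\sigma_j^2\tau^2/I^2$.

## 5 Pooling at every sample size

Corollary 1 leaves $\beta$ and $\tau$ to be chosen, and its cost bound involves the largest $A_k$. This section gives an estimate that has no such choices and costs $O(mn)$ runs. Fix $n\ge1$ and put
$$\epsilon_j=e_j(n)+A_j/n.$$

### 5.1 A duel between two methods

Suppose that methods $j$ and $k$ have proposed values $u_j>u_k$ for $I$. Put $R=u_j-u_k$ and $\tau=nR$. Call a run a *spike* if $|Y|>\tau$. Let $L$ be the link from $\mu_j$ to $\mu_k$ obtained by composing through $\gamma$.

A *duel* proceeds in rounds $t=1,2,\dots$. In each round, make one direct run of each method. For each of these that is not a spike, call $L$ there with probability $|Y|/\tau$. Method $l\in\{j,k\}$ *loses* if

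- (a) a direct run, or a partner returned by $L$, is a spike of method $l$; or
- (b) its direct runs satisfy $\big|\sum_{s\le t}(Y_{ls}-u_l)\big|>(n+t)R/4$; or
- (c) the duel asks for more than $n$ conditional runs of method $l$.

The duel stops at the first such event, with ties broken arbitrarily. Runs visited in the middle of a walk do not count in (a).

**Lemma 3** *A duel uses at most $14n$ runs on average. If $|u_l-I|\le R/8$, then method $l$ loses with probability at most $40\epsilon_l/R$.*

**Proof:** Consider an infinite sequence of complete, independent rounds. Let $T$ be the first round in which (a) or (b) holds for either method. The duel is over by round $T$.

*Length.* For a round, define
$$\Delta=\sum_{\omega}\chi(\omega)\,1_{|Y(\omega)|\le\tau}\Big(|Y(\omega)|-\tau\,1\{L\text{ is called at }\omega\text{ and returns a spike}\}\Big),$$
where the sum is over the two direct runs. Then $|\Delta|\le2\tau$, and
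$$E\Delta=\iint\chi(\omega)\,1\{\text{neither }\omega\text{ nor }\omega'\text{ is a spike}\}\,F(d\omega,d\omega')=0,$$
because $F$ is symmetric and reverses the charge.

In each round $s<T$ we have $\Delta_s=Y_{js}-Y_{ks}$. For $t<T$, condition (b) has not occurred, so
$$\sum_{s\le t}\Delta_s\ge tR-(n+t)R/2=(t-n)R/2.$$
Optional stopping at $T_N=\min(T,N)$ gives $0\ge(ET_N-1-n)R/2-2\tau$. Therefore
$$ET\le5n+1\le6n. \tag{11}$$
The duel makes at most $2T$ direct runs and $2n$ conditional runs, which proves the first claim.

For the second claim, write $e=e_l(n)$ and $A=A_l$. We may assume that $R>40\epsilon_l$. Then $e<R/40$ and $|I|\le A<\tau/40$. Put $X_s=Y_{ls}-I$ and $C_t=X_1+\dots+X_t$, so that $E|C_n|=ne$.

*Loss by (b).* This requires $|C_t|>(2n+t)R/8$ for some $t$. Apply Doob's inequality to the martingale $C_t$ for $t\le n$, and to the reverse martingale $C_t/t$ for $t\ge n$. The probability is at most
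$$\Pr\Big(\max_{t\le n}|C_t|>\frac{nR}4\Big)+\Pr\Big(\sup_{t\ge n}\frac{|C_t|}t>\frac R8\Big)\le\frac{12e}R.$$

*Loss by (a).* Let $X^*=\max_{s\le n}|X_s|$, and let $X'_s$ be independent copies of the $X_s$. Then
$$EX^*\le E\max_{s\le n}|X_s-X'_s|\le E\Big|\sum_{s\le n}(X_s-X'_s)\Big|\le2ne.$$
The first step is Jensen's inequality. So is the second, applied to the independent signs of the differences given their absolute values.

Put $v=39\tau/40$. Markov's inequality gives $\Pr(X^*>v)\le2/39$. By considering the disjoint events that exactly one $|X_s|$ exceeds $v$, we find
$$2ne\ge EX^*\ge\tfrac{37}{39}\,n\,E\big(|X_1|\,1_{|X_1|>v}\big).$$
For a spike, $|X_1|\ge\frac{39}{40}|Y_{l1}|>v$. It follows that
$$|\mu_l|(\text{spikes})=E\big(|Y_l|\,1_{|Y_l|>\tau}\big)\le80e/37. \tag{12}$$

A direct run is a spike with probability at most (12) divided by $\tau$. The calls to $L$ in one round have intensity at most $(|\mu_j|+|\mu_k|)/\tau$. By symmetry of $F$, so do the partners that they return. A round therefore shows on average at most $160e/(37\tau)$ spikes of method $l$. By Wald's identity and (11), a loss by (a) has probability at most $960e/(37R)\le26e/R$.

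*Loss by (c).* By the same intensity bound, (L) and Lemma 2, a round uses on average at most $A/\tau$ conditional runs of method $l$. The first $T$ rounds use on average at most $6A/R$ of them. They use more than $n$ with probability at most $6A/(nR)$.

The three bounds sum to at most $(38e+6A/n)/R\le40\epsilon_l/R$. $\square$

### 5.2 The pooled estimate

Fix an integer $b\ge1$, which sets the confidence level.

1. For each method, let $u_j$ be a median of $2b$ independent averages of $n$ direct runs. Give the method a score of $2b$.
2. While the remaining methods do not all have the same $u_j$, hold a duel between one with the largest value and one with the smallest. The winner gains one point and the loser gives up two. Remove any method whose score is no longer positive.
3. Return the common value $\hat I$ of the remaining $u_j$.

**Theorem 2** *Let $m$ methods satisfy (3) and admit conditional runs. For all integers $n,b\ge1$, this procedure uses at most $44bmn$ runs on average, and*
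$$\Pr\Big(|\hat I-I|>360\,t\min_{1\le j\le m}\big(e_j(n)+A_j/n\big)\Big)\le t^{-b}\qquad\text{for all }t\ge1. \tag{13}$$
*In particular, (2) holds for $b=3$.*

**Proof:** The sum of all the scores starts at $2bm$ and falls by one in each duel. No score falls below $-1$, so there are at most $(2b+1)m$ duels. The winner of a duel always remains. By Lemma 3, the expected number of runs is at most $2bmn+14(2b+1)mn\le44bmn$.

Fix $j$ and $\epsilon>\epsilon_j$, and put $r=320t\epsilon$. If $|u_j-I|>r/8$, then at least $b$ of the $2b$ averages err by more than $r/8$. By Markov's inequality, this has probability at most
$$\binom{2b}{b}\Big(\frac{8\epsilon}r\Big)^b\le(10t)^{-b}.$$

Now condition on $u_1,\dots,u_m$, with $|u_j-I|\le r/8$. The gap $R$ in a duel is the range of the remaining values, so it never increases. While $R\ge r$, Lemma 3 shows that method $j$ loses any duel it enters with conditional probability at most $p=1/(8t)$.

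Put $\theta=(4t)^{-1/2}$. Then $\theta+p\theta^{-2}=\theta+1/2\le1$. So $\theta$ raised to the score of method $j$ is a supermartingale, when stopped at the removal of $j$ or at the first time the range is below $r$. It starts at $\theta^{2b}$, and it is at least one if $j$ is removed. Thus $j$ is removed in a duel with $R\ge r$ with probability at most $(4t)^{-b}$.

Outside these two events, method $j$ still remains at a time when the range is below $r$. Then $|\hat I-u_j|<r$, and so $|\hat I-I|\le9r/8=360t\epsilon$. The two probabilities sum to at most $t^{-b}$. Taking the best $j$ and letting $\epsilon\downarrow\epsilon_j$ proves (13).

For $b=3$, integrating (13) gives $E(\hat I-I)^2\le3(360\min_j\epsilon_j)^2$, which implies (2). $\square$

### 5.3 Interpretation of Theorem 2

The bound involves only the best method. The other methods may have infinite variance, or signed weights of enormous size, without affecting either the error bound or the bound on the number of runs.

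The best method need not have finite variance either. The comparison is with its actual error at sample size $n$. For spiky integrands that error can be far smaller than the variance suggests (Chatterjee & Diaconis 2018).

When $0<\sigma_j<\infty$ and $n\ge A_j^2/\sigma_j^2$, the mean squared error is at most a constant times $\sigma_j^2/n$. Up to that constant, this is the guarantee of Owen and Zhou for equal shares, now at an explicit sample size.

For a high confidence statement, take $t=2$ and $b=\lceil\log_2(1/\delta)\rceil$ with $\delta\le1/2$, and put $N=bn$. With $O(mN)$ runs on average, the error is with probability at least $1-\delta$ of order
$$\min_j\Big(\sigma_j\sqrt{\frac{\log(1/\delta)}N}+\frac{A_j\log(1/\delta)}N\Big).$$

The term $A_j/n$ is a real limitation. If a method is exact, as in Example 1, the theorem promises only an error of order $1/n$. The next section shows that this term is needed.

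## 6 Lower bounds

In this section a procedure learns about the problem only through runs. It may request direct runs. At points that have already been returned, it may request conditional runs and the ratios $a_+:a_-$. It may be adaptive, randomized and biased.

### 6.1 The rate

**Theorem 3** *Let $m\ge2$, $n\ge1$, $A>0$ and $0\le\sigma\le A\sqrt n$. Suppose that a procedure uses at most $mn$ runs on average on every problem. Then there is a problem in which some method has $\sigma_j\le\sigma$ and $A_j\le A$, and yet*
$$\Pr\Big(|\hat I-I|\ge\frac1{32}\Big(\frac\sigma{\sqrt n}+\frac An\Big)\Big)\ge\frac14.$$

**Proof:** Take $\mathcal D=\{0,1\}$, and put $p=1/(8n)$, $\eta=1/(4mn)$ and $\delta=pA/2+\sigma\sqrt p$. Write $(x,z)$ for a point with its contribution.

In problem 0, $\gamma$ has mass $(1-p)A/2$ at 0 and no mass at 1. Method 1 always returns $(0,(1-p)A/2)$, so it meets the conditions. Every other method returns $(0,A/2)$ with probability $1-p$, and an empty list otherwise.

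In problem $j$, for $2\le j\le m$, there is additional mass $\delta$ at 1. Method $j$ returns $(1,\delta/p)$ in place of the empty list. Every other method behaves as before, but independently appends $(1,\delta/\eta)$ with probability $\eta$. Condition (3) holds. Also $\sigma_j^2=(1-p)\sigma^2$ and $A_j=A/2+\sigma\sqrt p\le A$.

On problem 0, some method $j\ge2$ receives at most $mn/(m-1)\le2n$ direct runs on average. Couple problems 0 and $j$. The observations agree unless a direct run of $j$ is empty in problem 0, or some run has an appended point in problem $j$. This has probability at most $2np+mn\eta=1/2$.

So with probability at least $1/2$ the two estimates are equal, while the two integrals differ by $\delta$. On one of the two problems, the error is at least $\delta/2$ with probability at least $1/4$. Finally, $\delta/2\ge(\sigma/\sqrt n+A/n)/32$. $\square$

Theorems 2 and 3 together determine the minimax error in this model, up to absolute constants.

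### 6.2 Failure of short walks

Give each direct run depth 0. The depth of a conditional run at $x$ is one more than the least depth of an earlier run containing $x$. A black box procedure has depth 0. Multiple importance sampling has depth 1, because it asks the other methods only about points that were sampled directly.

**Theorem 4** *Suppose that a procedure uses only runs of depth at most $d$, and at most $N$ runs on average on every problem, where $1\le N<\infty$. Then there is a problem with $|f|=1$ and two methods with nonnegative weights, in which $A_1=A_2=1$ and one method has zero variance, and yet*
$$\Pr\Big(|\hat I-I|\ge\frac1{2d+3}\Big)\ge\frac14.$$

**Proof:** Put $h=d+1$ and $\eta=1/(2hN)$. Let $\mathcal D=\{0,1,\dots,2h\}$, with uniform mass $q=1/(2d+3)$.

Method 1 always uses the point 0, with weight $q$. It includes each of the pairs $\{1,2\},\{3,4\},\dots,\{2h-1,2h\}$ independently with probability $\eta$, with weights $q/\eta$. Method 2 does the same with the point $2h$ and the pairs $\{0,1\},\dots,\{2h-2,2h-1\}$.

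Let $f(x)=(-1)^x$ for $x<h$, and $f(x)=-(-1)^x$ for $x>h$. Consider the two problems with $f(h)=\pm1$. Their integrals are $\pm q$. In each, $f$ sums to zero over all adjacent pairs but one. That pair belongs to just one of the methods, so the other method has zero variance.

A conditional run at $x$ forces the pair containing $x$, if there is one, and includes each other pair with probability $\eta$. Until an unforced pair appears, a run of depth $i$ contains only points within distance $i$ of $\{0,2h\}$. In particular it does not contain $h$.

An unforced pair appears with probability at most $Nh\eta=1/2$. The two problems can therefore be coupled to give equal estimates with probability at least $1/2$, and the conclusion follows as in Theorem 3. $\square$

This bound does not improve as $N$ grows. For signed integrands, then, a guarantee like (2) requires walks whose length is not bounded as $n$ grows.

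## 7 Arbitrary unbiased algorithms

An algorithm can be unbiased without producing a weighted sample, and its adaptation may leave no evident way to run it conditionally. Property (L) can still be obtained, if we know the algorithm and count only evaluations of $f$.

The construction uses an anchored decomposition (Kuo et al. 2010). The idea of turning an algebraic identity into a path-following procedure comes from proof complexity; see Göös et al. (2022).

**Theorem 5** *Let $\mathcal D$ be countable. Suppose that a known randomized algorithm evaluates its integrand $g$ at no more than $\kappa$ adaptively chosen points and returns $Y(g)$. Suppose that it is unbiased for $f$, and for $f1_V$ whenever $V$ is finite. Let $B$ contain each point of $\mathcal D$ independently with probability $1/3$, and suppose that*
$$A=3^\kappa\,E|Y(f1_B)|<\infty,$$
*as is automatic when $\mathcal D$ is finite. Then (L) holds with this $A$, where a conditional run means an operation that evaluates $f$ at most $\kappa$ times. Hence (7), (8), Corollary 1 and Theorem 2 hold for such algorithms.*

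**Proof:** For $|S|\le\kappa$, put
$$G_S(g)=E\big(Y(g)\,1\{\text{the set of evaluated points is }S\}\big).$$
Two integrands that agree on $S$ lead to the set $S$ for the same random seeds, with the same outputs. So $G_S(g)$ depends only on the values of $g$ on $S$.

For $U\subseteq S$, define
$$M(S,U)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}\,G_S(f1_V). \tag{14}$$
The total variation of $M$ is at most
$$\sum_S\sum_{V\subseteq S}2^{|S\setminus V|}\,|G_S(f1_V)|=\sum_S3^{|S|}\,E|G_S(f1_B)|\le A.$$

By Möbius inversion, $\sum_{U\subseteq S}M(S,U)=G_S(f)$. The right side of (14) vanishes when $U\not\subseteq S$. So unbiasedness gives
$$\sum_{S\supseteq U}M(S,U)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}\,\gamma(V).$$
This equals $\gamma(\{x\})$ if $U=\{x\}$, and it is zero for every other $U$.

Thus $M$ has image $\gamma$ under $(S,U)\mapsto U$, which shows that $|I|\le A$. It has image $G=(G_S(f))_S$ under $(S,U)\mapsto S$. The measure $YP$ also has image $G$, under the map from a run to its evaluated set. Lemma 1 links $YP$ to $G$, $G$ to $M$, and $M$ to $\gamma$.

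The first two links use only the values of $f$ on the current set $S$, which are already known. In the third, the ratio and the kernels at $U$ depend only on the values of $f$ on $U$, by (14). A draw from one of these kernels produces a new set $S\supseteq U$, on which we then evaluate $f$. Count this as one conditional run. The third link costs at most $A$, and Lemma 2 gives (L). $\square$

The side computation in Theorem 5 can be enormous. The factor $3^\kappa$ enters the error bound of Theorem 2 only through the term $A_j/n$. We do not know whether it can be replaced by a polynomial in $\kappa$.
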